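\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\title{\LARGE \bf A Toll-Free Carpool Lane Minimizes Travelers' Cost on a Highway Segment with Independent Log-Concave Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which arrangement of lanes and tolls is best for travelers who differ in both value of time and carpool disutility. Consider a highway segment with fixed demand, one carpool size, divisible capacity, and a smooth, increasing, convex latency function of the flow-to-capacity ratio. The authority may create any finite number of lanes, restrict each by occupancy, and charge any nonnegative occupancy-dependent tolls, which are not refunded. We prove that if the two preference parameters are independent with log-concave densities, then travelers' average cost is minimized by reserving a suitable fraction of the road for carpools and charging no toll. We also treat networks with route choice, BPR latencies, and a constant or log-concave value of time that is independent of trip and carpool disutility. There, an explicit toll-free capacity rule attains the best worst-case ratio to the first-best social cost that any design exempting carpools can attain, even when toll revenue is not counted as a cost.
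\end{abstract}

\section{INTRODUCTION}
A High Occupancy Toll (HOT) lane gives a traffic authority two instruments: the share of the road that is set aside, and the price at which solo drivers may enter it. Pulyassary, Yang, Zhang and Wu \cite{PYZW} model travelers with independent, uniformly distributed values of time and carpool disutilities. They characterize the equilibrium of each design and then search a grid of designs numerically. This leaves open what an optimal design looks like. It also leaves open whether two lanes and one toll are the right format, since the authority could sell several speeds, charge carpools too, or toll the entire road.

We answer both questions when the objective is the average cost borne by travelers, which consists of time, carpool disutility and tolls. This is the total-cost objective of the subsequent study \cite{ZYW}. Theorem~\ref{thm:main} considers one segment with fixed demand, divisible capacity, convex latency and independent log-concave preferences. It shows that \emph{no system of lanes, occupancy restrictions and nonnegative tolls does better than the best toll-free split between a carpool lane and an ordinary lane}. The assumptions cover the uniform preferences and Bureau of Public Roads (BPR) latencies calibrated in \cite{PYZW}. Thus a two-dimensional screening problem with congestion reduces to the choice of one number.

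Tolls remain potentially useful if their revenue is returned to society. Theorem~\ref{thm:net} bounds this potential on networks with route choice and BPR latencies, when the value of time is constant or log-concave and is independent of the other traveler characteristics. A toll-free capacity rule, obtained from a convex program, stays within an explicit factor of the first-best. The factor depends on neither the network nor the carpool size, and no design that exempts carpools has a better worst-case guarantee. For a common value of time it equals the classical price of anarchy.

\emph{Related Literature}. Carpool lanes and pricing are compared in \cite{YH} for identical travelers, in \cite{KM} for heterogeneous carpool disutilities, and empirically in \cite{SWY}. The paper \cite{ZYW} extends the equilibrium analysis of \cite{PYZW} to general densities and several segments, and optimizes designs numerically. We know of no earlier result that identifies an optimal lane system with both kinds of heterogeneity.

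With one-dimensional types, it is known that unrefunded payments do not raise consumer surplus under a monotone hazard rate \cite{HR,Con,BK}. Lemma~\ref{lem:lc} is a form of that principle. It does not settle our problem, because tolls also induce carpooling and thereby free capacity. The closest two-dimensional work is by Tokarski \cite{Tok}, who allocates two goods in fixed supply and gives conditions under which tolls alone, without quality reductions, are optimal. Like him, we describe a menu by two indirect utility functions. In our setting quality consumes capacity, and the optimum uses delay and no tolls.

Our network analysis builds on the potential of \cite{BMW} and the price of anarchy arguments of \cite{Rou,CSS}. The idea of dividing capacity by a local rule to obtain a well-behaved equilibrium appears in signal control \cite{Smi}. When vehicle classes that use different amounts of road share the same lanes, inefficiency grows with their asymmetry \cite{LCP}. Priority fees achieve optimal routing in the linear model of \cite{LSU}, which has no carpools.

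\section{Model}
Consider a highway segment whose capacity and traveler demand are both normalized to one. A lane with capacity $\rho_i>0$ and vehicle flow $x_i$ has \emph{load} $x_i/\rho_i$ and latency $\ell(x_i/\rho_i)$. Each nonatomic traveler chooses an occupancy $m\in\{1,A\}$, where $A\ge2$, and contributes $1/m$ to the vehicle flow. A traveler has value of time $\beta$ and carpool disutility $\gamma$. We assume:
\begin{enumerate}
\item[(A1)] $\ell:[0,\infty)\to[0,\infty)$ is continuously differentiable, strictly increasing and convex.
\item[(A2)] $\beta$ and $\gamma$ are independent, with log-concave densities $f$ and $g$ supported in $[0,\infty)$.
\end{enumerate}
Uniform, exponential and truncated normal densities satisfy (A2). We write $\mu=\E\beta$.

A \emph{lane system} consists of finitely many lanes with $\sum_i\rho_i\le1$ and per-person tolls $\tau_{i,m}\in[0,\infty]$, not all infinite. An infinite toll bars that occupancy from the lane. The action $(i,m)$ costs
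\[
\beta\,\ell(x_i/\rho_i)+\tau_{i,m}+\gamma\,\mathbf 1\{m=A\}.
\]

\begin{definition}
An assignment of travelers to actions is a Wardrop equilibrium if almost every traveler's action has minimum cost at the induced flows. Its \emph{traveler cost} is the average of these minimum costs.
\end{definition}

The HOT designs of \cite{PYZW} are lane systems with two lanes and one nonzero toll. The \emph{HOV design} with parameter $\rho\in[0,1]$ has a free lane of capacity $\rho$ for carpools only and a free ordinary lane of capacity $1-\rho$ for everyone. A lane of capacity zero is omitted. This is a HOT design with a prohibitive toll, as in Regime A of \cite{PYZW}.

\section{Equilibrium characterization}
We describe an equilibrium by the costs it offers and the capacity it uses. A unit of vehicle flow traveling at latency $t>\ell(0)$ uses capacity
\[
R(t)=1/\ell^{-1}(t).
\]
Since $\ell^{-1}$ is increasing and concave, $R$ is decreasing and log-convex, hence convex. Moreover, $|R'(\ell(u))|=1/(u^2\ell'(u))$ decreases continuously and strictly from $\infty$ to $0$.

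Let $G$ be the distribution function of $\gamma$ and let $\bar G=1-G$. For real $x$, put $H(x)=\E\min\{\gamma,x\}$ and $K(x)=x-H(x)$. Then $H'=\bar G$ and $K'=G$.

A \emph{schedule} is a concave function $c$ on $[0,\infty)$ with $c(0)\ge0$ whose slopes lie in a compact subset of $(\ell(0),\infty)$. We write $c'$ for the right derivative. In a \emph{pair} of schedules $(c_1,c_A)$, the value $c_m(\beta)$ represents the least cost of time and tolls with occupancy $m$, and $c_m'(\beta)$ is the latency chosen. Define
\[
\Delta=c_1-c_A,\qquad y=G(\Delta),\qquad \bar c=c_A+H(\Delta)=c_1-K(\Delta).
\]
Among travelers with value of time $\beta$, the share $y(\beta)$ carpools and the average cost is $\bar c(\beta)=\E_\gamma\min\{c_1(\beta),c_A(\beta)+\gamma\}$. Hence $\bar c$ is concave, with $\bar c'=(1-y)c_1'+yc_A'$. The cost, average time and capacity use of the pair are
\[
U=\E\,\bar c,\qquad T=\E\,\bar c',\qquad S=\E\big[(1-y)R(c_1')+yR(c_A')/A\big].
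\]
A pair \emph{improves on} another if neither its $U$ nor its $S$ is larger.

For $\delta\ge0$, the \emph{linear pair} $(t,\delta)$ has $c_A=t\beta$ and $c_1=(t+\delta)\beta$. With $n(\delta)=\E\bar G(\delta\beta)$ and $h(\delta)=\E H(\delta\beta)$, it satisfies
\begin{equation}\label{eq:linear}
U=\mu t+h(\delta),\qquad S=n(\delta)R(t+\delta)+(1-n(\delta))R(t)/A.
\end{equation}

\begin{lemma}\label{lem:rep}
(a) If a positive mass of travelers drives alone in an equilibrium of a lane system, then some piecewise linear pair has $\Delta\ge0$, $S\le1$, and $U$ equal to the traveler cost.

(b) Every HOV design has a unique equilibrium flow. If a linear pair has $0<n(\delta)<1$ and $S\le1$, then some HOV design has traveler cost at most $U$.
\end{lemma}
\begin{proof}
(a) Let $t_i$ be the latency of lane $i$. Define $c_m(\beta)=\min_i(\beta t_i+\tau_{i,m})$ over the actions $(i,m)$ chosen by a positive mass, with an empty minimum equal to $\infty$. Replace $c_A$ by $\min\{c_A,c_1\}$. This changes no choice, since $\gamma>0$ almost surely. Then $U$ is the traveler cost, and $S$ is the total capacity of the lanes in use.

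(b) Existence and uniqueness are clear for $\rho\in\{0,1\}$. Otherwise the carpool lane must be strictly faster, since if it were not, it would be empty. The latency gap is continuous and strictly increasing in the solo share. The solo share induced by a gap is continuous and nonincreasing in that gap. So there is exactly one fixed point.

Given the linear pair, lower $t$ until $S=1$, which is possible because $R(t)\to\infty$ as $t\downarrow\ell(0)$. The design $\rho=(1-n(\delta))R(t)/A$ then has equilibrium latencies $t$ and $t+\delta$.
\end{proof}

Call a log-concave density \emph{regular} if its logarithm is finite and Lipschitz on $[0,\infty)$. Every log-concave density $e^{-W}$ is a limit of regular ones in $L^1((1+x)\,dx)$. To see this, take $W_j(x)=\inf_{x'}(W(x')+j|x-x'|)$ and normalize $e^{-W_j}$. The functions $W_j$ are convex and increase to $W$ almost everywhere. For large $j$ they inherit a bound $W(x)\ge\varepsilon x-C$ with $\varepsilon>0$, so dominated convergence applies.

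For regular $g$, the ratio $g/\bar G$ is nondecreasing on $\mathbb R$ and $g/G$ is nonincreasing on $(0,\infty)$ \cite{BB}. For regular $f$, the function $k=-f'/f$ is bounded and nondecreasing. For Lipschitz $J$, integration by parts gives $\E J'=-f(0)J(0)+\E[Jk]$, and so
\begin{equation}\label{eq:psi}
\Psi(J):=\E J-\mu\E J'=\mu f(0)J(0)+\E[J\cdot(1-\mu k)].
\end{equation}

\begin{lemma}\label{lem:lc}
Let $J$ be a Lipschitz function of $\beta$.

(a) If $f$ is regular, $\E J=0$, $J\le0$ on $[0,\beta_0]$ and $J\ge0$ on $[\beta_0,\infty)$, then $\E J'\ge0$.

(b) If $f$ is log-concave, $J(0)\ge0$ and $J(\beta)/\beta$ is nonincreasing, then $\E J\ge\mu\E J'$.
\end{lemma}
\begin{proof}
For (a), $\E J'\ge\E[Jk]\ge k(\beta_0)\E J=0$. For (b), we may take $f$ regular by approximation. The function $1-\mu k$ is nonincreasing and $\E[\beta(1-\mu k)]=\Psi(\beta)=0$. So it is nonnegative before some $s>0$ and nonpositive after. The function $J(\beta)-\beta J(s)/s$ has the same sign pattern, and its value of $\Psi$ is $\Psi(J)$. Now apply \eqref{eq:psi}.
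\end{proof}

\section{Optimal design on a highway segment}

\begin{theorem}\label{thm:main}
Under (A1) and (A2), there is a $\rho^*\in[0,1]$ such that the traveler cost of the HOV design $\rho^*$ is at most the traveler cost of every equilibrium of every lane system.
\end{theorem}

The authority can induce carpooling by charging solo drivers or by slowing them. A charge is equally costly to all of them. A delay frees capacity, and it is least costly to travelers with low values of time, who are the ones that continue to drive alone. The difficulty is that removing a toll changes who carpools, and a person in a fast carpool may use more capacity than a person in a slow car. We therefore remove tolls from the two schedules together, at latencies where slowing a traveler saves equally much capacity in either one.

In Lemmas \ref{lem:mono}--\ref{lem:exempt}, both $f$ and $g$ are regular. We first arrange that carpools are never slower than solo drivers with the same value of time.

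\begin{lemma}\label{lem:mono}
Every piecewise linear pair with $\Delta\ge0$ is improved on by a pair whose difference $\Delta$ is nonnegative and nondecreasing.
\end{lemma}
\begin{proof}
Write $t_m=c_m'$. The function $K$ is an increasing bijection of $[0,\infty)$. Define
\[
V(\beta)=K(\Delta(0))+\int_0^\beta y\,(t_1-t_A)^+ \ \ge\ K(\Delta(\beta)),
\]
and put $\tilde\Delta=K^{-1}(V)$, $\tilde c_1=\bar c+V$ and $\tilde c_A=\tilde c_1-\tilde\Delta$. Then $\tilde\Delta$ is nonnegative and nondecreasing, and $\tilde y=G(\tilde\Delta)\ge y$. The values at $0$ are unchanged. So is $\bar c$, and hence $U$. The new slopes are
\[
\tilde c_1'=\max\{t_1,\bar c'\},\qquad
\tilde c_A'=t_1+y(t_A-t_1)^+-\frac{y}{\tilde y}(t_1-t_A)^+ .
\]
We set $y/\tilde y=1$ where $V=0$. This ratio is continuous, because $\tilde y=y$ up to the first piece on which $t_1<t_A$, and $V>0$ from there on. Both new slopes lie between $t_1$ and $t_A$.

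Clearly $\tilde c_1'$ is nonincreasing. We check the same for $\tilde c_A'$. On a piece with $t_1\le t_A$, it equals $\bar c'$. On a piece with $t_1>t_A$, the difference $C=V-K(\Delta)\ge0$ is constant and $K(\Delta)$ increases. The function $\chi=G\circ K^{-1}$ is concave because $g/G$ is nonincreasing, so it is also log-concave. Hence $y/\tilde y=\chi(K(\Delta))/\chi(K(\Delta)+C)$ is nondecreasing, and $\tilde c_A'$ is nonincreasing on this piece. At a breakpoint, $t_1$ and $t_A$ can only fall, and the formula for $\tilde c_A'$ is nondecreasing in both. Thus the new functions are schedules.

Finally, we compare capacity use at each $\beta$. If $t_1\le t_A$, both new slopes equal $\bar c'$. By convexity and $R(t_1)\ge R(t_A)$, the new use is at most
\[
(1-y+y/A)\big[(1-y)R(t_1)+yR(t_A)\big]\le(1-y)R(t_1)+yR(t_A)/A .
\]
If $t_1>t_A$, then $\tilde c_1'=t_1$, and convexity gives $\tilde yR(\tilde c_A')\le(\tilde y-y)R(t_1)+yR(t_A)$. Again the use does not increase.
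\end{proof}

For $\theta>\ell(0)$ and $p\in[0,\infty]$, define the \emph{flattening} of a schedule $c$ at slope $\theta$ by
\[
c^{\theta,p}(\beta)=\theta\beta+\min\Big\{p,\ \max_{0\le x\le\beta}\big(c(x)-\theta x\big)\Big\}.
\]
It merges the fastest options into one option of latency $\theta$. It is a schedule with slopes at least $\theta$, it is pointwise continuous in $(\theta,p)$, and it is nondecreasing in $p$. Also $c^{\theta,0}=\theta\beta$ and $c^{\theta,\infty}\ge c$. There is a \emph{starting point} $s\in[0,\infty]$ such that $c^{\theta,p}=c$ on $[0,s)$, while on $[s,\infty)$ it is affine with slope $\theta$ and $c^{\theta,p}(s)\le c(s)$.

\begin{lemma}\label{lem:flat}
Replace one schedule of a pair by a flattening with slope $\theta$ and starting point $s$, and suppose that $U$ is unchanged. Then $T$ does not decrease. Moreover, if $y$ and $\hat y$ are the old and new carpool shares and $\kappa$ is a bounded function of $\beta$, then $\E[\kappa(\hat y-y)]\ge0$ in each of the following cases.
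\begin{enumerate}
\item[(i)] The schedule is $c_1$, and the old $\Delta$ is nonnegative and nondecreasing. On $(s,\infty)$, the function $\kappa$ is nondecreasing, and it is nonnegative wherever $c_1'\le\theta$.
\item[(ii)] The schedule is $c_A$, and $c_1'\ge\theta$ everywhere. On $(s,\infty)$, the function $\kappa$ is nonnegative and nonincreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat\Delta$ be the new difference and let $J$ be the change in $\bar c$. Thus $J=H(\hat\Delta)-H(\Delta)$ if $c_1$ is flattened, and $J=K(\Delta)-K(\hat\Delta)$ if $c_A$ is flattened. We have $\E J=0$. If $J\equiv0$, then $\hat y=y$ and $T$ is unchanged.

Otherwise $J$ takes both signs, and so does the change in the schedule. That change is zero before $s$, nonpositive at $s$, and convex from $s$ on. So for some $\beta_0>s$ it is nonpositive before $\beta_0$, zero at $\beta_0$, and positive afterwards. Lemma~\ref{lem:lc}(a) shows that $T$ does not decrease. Put $x_0=\Delta(\beta_0)=\hat\Delta(\beta_0)$.

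In case (i), we have $\hat\Delta\le\Delta\le x_0$ before $\beta_0$ and $x_0\le\Delta\le\hat\Delta$ after it. Since $g/\bar G$ is nondecreasing,
\begin{equation}\label{eq:hazard}
G(\hat\Delta)-G(\Delta)\ \ge\ \frac{g(x_0)}{\bar G(x_0)}\big(H(\hat\Delta)-H(\Delta)\big)
\end{equation}
at every $\beta$. Hence $\E[\hat y-y]\ge0$. The crossing at $\beta_0$ gives $c_1'(\beta_0)\le\theta$, so $\kappa(\beta_0)\ge0$. The difference $\hat y-y$ vanishes before $s$, is nonpositive before $\beta_0$, and is nonnegative afterwards. Therefore
\begin{equation}\label{eq:kappa}
\E[\kappa(\hat y-y)]\ge\kappa(\beta_0)\,\E[\hat y-y]\ge0.
\end{equation}

In case (ii), $\hat\Delta$ is nondecreasing on $[s,\infty)$. So $\Delta\le\hat\Delta\le x_0$ on $[s,\beta_0]$, and $x_0\le\hat\Delta\le\Delta$ afterwards. Since $J<0$ somewhere, $x_0>0$. As $g/G$ is nonincreasing,
\[
G(\hat\Delta)-G(\Delta)\ \ge\ \frac{g(x_0)}{G(x_0)}\big(K(\hat\Delta)-K(\Delta)\big),
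\]
so $\E[\hat y-y]\ge0$. Now $\hat y-y$ is nonnegative before $\beta_0$ and nonpositive afterwards, and \eqref{eq:kappa} holds again.
\end{proof}

The next lemma shows that nothing is lost by exempting carpools from tolls.

\begin{lemma}\label{lem:reduce}
Every pair with $\Delta$ nonnegative and nondecreasing is improved on by such a pair in which $c_A=t\beta$ for some $t$.
\end{lemma}
\begin{proof}
Let $U_0=U(c_1,c_A)$. For $\theta>\ell(0)$, define $\theta_A\in(\ell(0),\theta)$ by $|R'(\theta_A)|/A=|R'(\theta)|$. It depends continuously on $\theta$.

\emph{Step 1: choosing two flattenings.} The cost $U(\theta\beta,c_A)$ is at most $U_0$ for $\theta$ near $\ell(0)$. As $\theta\to\infty$ it tends to $\E c_A+\E\gamma$, which exceeds $U_0$ because $\bar G>0$. Choose $\theta^*$ with $U(\theta^*\beta,c_A)=U_0$.

For each $\theta\in(\ell(0),\theta^*]$, the intermediate value theorem gives a $p$ with $U(c_1^{\theta,p},c_A)=U_0$. The resulting function $c_1^\theta$ is unique, since the flattenings are ordered in $p$ and $H$ is strictly increasing. Uniqueness and compactness of $[0,\infty]$ imply that $c_1^\theta$ is pointwise continuous in $\theta$. Hence
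\[
Z(\theta)=U(c_1^\theta,\theta_A\beta)-U_0
\]
is continuous. For $\theta$ near $\ell(0)$ we have $\theta_A\beta\le c_A$, so $Z(\theta)\le0$.

If $Z$ has a zero $\theta$, put $\hat c_1=c_1^\theta$ and $\hat c_A=\theta_A\beta$. Otherwise $Z(\theta^*)<0$. In that case put $\theta=\theta^*$ and $\hat c_1=\theta\beta$, and choose $p$ so that $\hat c_A=c_A^{\theta_A,p}$ satisfies $U(\hat c_1,\hat c_A)=U_0$. In both cases, each move in
\[
(c_1,c_A)\ \longrightarrow\ (\hat c_1,c_A)\ \longrightarrow\ (\hat c_1,\hat c_A)
\]
is a flattening that preserves $U$.

\emph{Step 2: comparing capacity use.} Let $\lambda=|R'(\theta)|$ and $e_m(x)=R(x)/m+\lambda x$. The convex functions $e_1>e_A$ are minimized at $\theta$ and $\theta_A$, respectively. Set
\[
\kappa=e_1(\hat c_1')-e_A(\hat c_A').
\]
Both terms are nonincreasing in $\beta$, since $\hat c_1'\ge\theta$ and $\hat c_A'\ge\theta_A$.

Beyond the starting point of $\hat c_1$, the first term is constant, so $\kappa$ is nondecreasing. Where $c_1'\le\theta$, monotonicity of $\Delta$ gives $c_A'\le\theta$. There $\theta_A\le\hat c_A'\le\theta$, so $\kappa\ge e_1(\theta)-e_A(\theta)>0$. Thus Lemma~\ref{lem:flat}(i) applies to the first move. Beyond the starting point of $\hat c_A$, we have $\kappa=e_1(\hat c_1')-\min e_A$, which is nonnegative and nonincreasing. Thus Lemma~\ref{lem:flat}(ii) applies to the second move.

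Let $\hat y,\hat T,\hat S$ refer to the final pair. We have shown that $\hat T\ge T$ and $\E[\kappa\hat y]\ge\E[\kappa y]$. Each new slope is either the old slope or the minimizer of $e_m$, so $e_m(\hat c_m')\le e_m(c_m')$. Therefore
\begin{equation}\label{eq:account}
\begin{aligned}
S+\lambda T&=\E\big[(1-y)e_1(c_1')+y\,e_A(c_A')\big]\\
&\ge\E[e_1(\hat c_1')-\kappa y]\ \ge\ \E[e_1(\hat c_1')-\kappa\hat y]=\hat S+\lambda\hat T .
\end{aligned}
\end{equation}
It follows that $\hat S\le S$. This proves the lemma when $Z$ has a zero.

\emph{Step 3: the remaining case.} Now $\hat c_1=\theta\beta$, and
\[
U(\theta\beta,\theta_A\beta)<U_0\le\mu\theta=U(\theta\beta,\theta\beta).
\]
Choose $t\in(\theta_A,\theta]$ with $U(\theta\beta,t\beta)=U_0$, and flatten $\hat c_A$ to $t\beta$. Redefine $\lambda=|R'(t)|/A$, so that $e_A$ is minimized at $t$. Lemma~\ref{lem:flat}(ii) applies with the constant $\kappa=e_1(\theta)-e_A(t)>0$. The solo schedule does not change, so \eqref{eq:account} holds for this move as well. Capacity use again does not increase.
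\end{proof}

It remains to remove the tolls on solo drivers.

\begin{lemma}\label{lem:exempt}
Every pair with $c_A=t\beta$ and $\Delta$ nonnegative and nondecreasing is improved on by a linear pair.
\end{lemma}
\begin{proof}
We may assume that the pair is not linear. Its solo share $N=\E\bar G(\Delta)$ then lies in $(0,1)$. Let $\bar\delta=\E[\bar G(\Delta)\Delta']/N$ be the mean extra latency of solo drivers. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
S\ge NR(t+\bar\delta)+(1-N)R(t)/A .
\end{equation}
Choose $\delta_0>0$ with $n(\delta_0)=N$, and put $J=H(\Delta)-H(\delta_0\beta)$. Then $U=\mu t+h(\delta_0)+\E J$ and $\E J'=N(\bar\delta-\delta_0)$. We claim that
\begin{equation}\label{eq:claim}
\E J\ge0\qquad\text{and}\qquad \E J\ge\mu N(\bar\delta-\delta_0).
\end{equation}

Since $\Delta$ is concave and nonnegative, $\Delta(\beta)/\beta$ is nonincreasing. The two solo shares are equal, so there is a $\beta_0>0$ with $\Delta\ge\delta_0\beta$ before $\beta_0$ and $\Delta\le\delta_0\beta$ afterwards. Inequality \eqref{eq:hazard} therefore holds with $\hat\Delta=\delta_0\beta$ and $x_0=\Delta(\beta_0)$. Taking expectations gives $\E J\ge0$.

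The second inequality in \eqref{eq:claim} says that $\Psi(J)\ge0$. If $1-\mu k(\beta_0)\ge0$, then \eqref{eq:psi} gives $\Psi(J)\ge(1-\mu k(\beta_0))\E J\ge0$. Otherwise both $J$ and $1-\mu k$ are nonpositive beyond $\beta_0$, so $\Psi(J)\ge\Psi(J^+)$. The function
\[
\frac{J^+(\beta)}{\beta}=\E_\gamma\left(\frac{\min\{\Delta(\beta),\gamma\}}{\beta}-\delta_0\right)^+
\]
is nonincreasing, so $\Psi(J^+)\ge0$ by Lemma~\ref{lem:lc}(b). This proves the claim.

If $\bar\delta\le\delta_0$, then \eqref{eq:jensen} and \eqref{eq:claim} show that the linear pair $(t,\delta_0)$ is an improvement. Suppose that $\bar\delta>\delta_0$. For $\delta\in[\delta_0,\bar\delta]$, put $t_\delta=t+N(\bar\delta-\delta)$. Chebyshev's association inequality gives $h'(\delta)=\E[\beta\bar G(\delta\beta)]\le\mu n(\delta)\le\mu N$. Hence each linear pair $(t_\delta,\delta)$ has cost
\[
\mu t_\delta+h(\delta)\le\mu t+h(\delta_0)+\mu N(\bar\delta-\delta_0)\le U.
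\]
Write $X=R(t_\delta+\delta)$, $Y=R(t_\delta)/A$ and $W(\delta)=NX+(1-N)Y$. The pair $(t_\delta,\delta)$ uses capacity $W(\delta)-(N-n(\delta))(X-Y)$. Let $\delta_1$ be the largest point of $[\delta_0,\bar\delta]$ at which $X\ge Y$, or let $\delta_1=\delta_0$ if there is none. In either case, the capacity use at $\delta_1$ is at most $W(\delta_1)$.

On $(\delta_1,\bar\delta]$ we have $X<Y$. Since $|R'|/R$ is nonincreasing, on this interval
\[
W'(\delta)=N(1-N)\big(|R'(t_\delta)|/A-|R'(t_\delta+\delta)|\big)\ge0.
\]
Thus $W(\delta_1)\le W(\bar\delta)\le S$ by \eqref{eq:jensen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an equilibrium of a lane system, with traveler cost $U$. The HOV designs $\rho=0$ and $\rho=1$ have costs $\mu\ell(1)$ and $\mu\ell(1/A)+\E\gamma$, respectively.

Suppose first that everyone carpools, and define $c_A$ from the actions in use. Lemma~\ref{lem:lc}(b) gives $U\ge\mu\E c_A'+\E\gamma$. Jensen's inequality gives $R(\E c_A')/A\le1$, that is, $\E c_A'\ge\ell(1/A)$. So $\rho=1$ does at least as well.

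Otherwise, take the pair from Lemma~\ref{lem:rep}(a), and approximate $f,g$ by regular densities $f_j,g_j$. Under these densities, the same pair has cost $U_j\to U$ and capacity use $S_j\to S\le1$. By Lemmas \ref{lem:mono}, \ref{lem:reduce} and \ref{lem:exempt}, it is improved on by a linear pair $(t_j,\delta_j)$. The $t_j$ are bounded, so along a subsequence $t_j\to t$ and $\delta_j\to\delta\in[0,\infty]$. The functions $n$ and $h$ extend continuously to $[0,\infty]$, and their counterparts under $f_j,g_j$ converge to them uniformly. Hence $\mu t+h(\delta)\le U$. We pass to the limit in the capacity formula \eqref{eq:linear}:
\begin{itemize}
\item[-] If $n(\delta)=1$, then $h(\delta)=\mu\delta$ and $t+\delta\ge\ell(1)$, so $\rho=0$ costs at most $U$.
\item[-] If $n(\delta)=0$, then $h(\delta)=\E\gamma$ and $t\ge\ell(1/A)$, so $\rho=1$ costs at most $U$.
\item[-] If $0<n(\delta)<1$, then $t>\ell(0)$ and $(t,\delta)$ uses capacity at most one, so Lemma~\ref{lem:rep}(b) applies.
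\end{itemize}
Thus some HOV design costs at most $U$. Finally, the equilibria of HOV designs with $0<\rho<1$ are linear pairs with $S\le1$, unless nobody carpools, in which case $\rho=0$ is better. The same limit argument, applied to a minimizing sequence, shows that a best $\rho^*$ exists.
\end{proof}

Some assumption on preferences is necessary. Let $\ell(u)=u$ and $\gamma=10$, and let half of the travelers have $\beta=1$ and half have $\beta=\varepsilon$. Every HOV design costs at least $1/2$. A HOT lane with capacity $0.9$ and toll $5\varepsilon$ separates the two groups, and its traveler cost tends to $5/18$ as $\varepsilon\to0$.

\section{Toll-free design on road networks}
We now consider a finite directed network with finite demand between several origins and destinations. Link $e$ has unit capacity and BPR latency $\ell_e(u)=a_e+b_eu^d$, where $a_e,b_e\ge0$ and $d\ge1$. A traveler chooses a route, one occupancy for the trip, and a lane on each link. We replace (A2) by:
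\begin{enumerate}
\item[(A3)] The value of time $\beta>0$ is constant or has a log-concave density. It is independent of the triple (origin, destination, $\gamma$), whose distribution is arbitrary subject to $\gamma\ge0$.
\end{enumerate}

The \emph{social cost} consists of time costs and carpool disutilities, and excludes tolls. Let $\OPT$ be its infimum for a planner who assigns each traveler a route, an occupancy $m$, and a load $v$ on each link of the route. The traveler then uses capacity $1/(mv)$ on that link, and total use of each link must be at most one. No choice of lanes and tolls has social cost below $\OPT$. Define
\begin{gather*}
w_1=1,\qquad w_A=A^{-d/(d+1)},\qquad \xi=d(d+1)^{-(d+1)/d},\\
\phi_r(\beta)=\min\{\beta,\ (r^d\beta)^{1/(d+1)}\},\qquad
\alpha=\frac{\mu}{\max_{r>0}\big(\E\phi_r(\beta)-\xi r\big)} .
\end{gather*}
The denominator is positive, since $\E\phi_r/r\to\infty$ as $r\to0$.

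\begin{theorem}\label{thm:net}
Assume BPR latencies of degree $d$ and (A3).
\begin{enumerate}
\item There are HOV designs on the links and an equilibrium whose person flows $y_{e,m}$ satisfy
\begin{equation}\label{eq:rule}
\rho_e=\frac{w_Ay_{e,A}}{y_{e,1}+w_Ay_{e,A}}\qquad(\text{with }0/0=0).
\end{equation}
Every equilibrium of this fixed design has social cost at most $\alpha\cdot\OPT$.
\item For each $A$, $d$ and distribution of $\beta$ allowed by (A3), there is a two-link instance with the following property. For all lane systems that admit carpools to every lane for free, every equilibrium has social cost at least $\alpha\cdot\OPT$.
\end{enumerate}
\end{theorem}

For a common value of time, $\alpha=1/(1-\xi)$. This is $4/3$ for $d=1$ and about $2.15$ for $d=4$, and it is the price of anarchy without carpooling \cite{Rou}. In contrast, an undivided free road with latency $u^d$ loses a factor approaching $A^d$ when $\gamma$ is small and positive, because nobody carpools.

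\begin{proof}
\emph{Construction.} Put $z_e=y_{e,1}+w_Ay_{e,A}$. Over mixed assignments of types to routes and occupancies, minimize the convex function
\[
\sum_e\Big(a_e(y_{e,1}+y_{e,A})+\frac{b_ez_e^{d+1}}{d+1}\Big)+\int_{\text{carpoolers}}\frac{\gamma}{\beta}.
\]
A minimizer exists by weak$^*$ compactness and lower semicontinuity. Its first-order conditions say that almost every traveler chooses optimally when occupancy $m$ faces link latencies $t_{e,m}=a_e+w_mb_ez_e^d$. Under \eqref{eq:rule}, the ordinary lane has load $z_e$ and the carpool lane has load $v_e=A^{-1/(d+1)}z_e$. Their latencies are $t_{e,1}\ge t_{e,A}$. An omitted lane is one that nobody uses, so we obtain an equilibrium.

\emph{All equilibria have the same cost.} Consider another equilibrium of this design, with flows $y'_{e,m}$ and least accessible latencies $t'_{e,m}$. Add each traveler's two optimality inequalities, divide by $\beta$, and integrate. The carpool disutilities cancel, and we get
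\[
\sum_eQ_e\le0,\qquad Q_e=\sum_m(y'_{e,m}-y_{e,m})(t'_{e,m}-t_{e,m}),
\]
where an occupancy with no access to $e$ is omitted. If $b_e=0$, then $Q_e=0$. Suppose that $b_e>0$, and drop the subscript $e$. If no carpools use the ordinary lane, then $Q\ge0$, with equality only if the lane loads are unchanged.

Otherwise, let $x>0$ be the vehicle flow of carpools in the ordinary lane. The lanes then have a common load $u>0$, with $y_1'=(1-\rho)u-x$ and $y_A'=A(\rho u+x)$. For fixed $u$, the quantity $Q/b$ is affine in $x\in[0,(1-\rho)u]$ and nonnegative at $x=0$. At the other endpoint it equals
\[
A\rho(u-v)(u^d-v^d)+(1-\rho)\big[z(z^d-u^d)+Au(u^d-v^d)\big].
\]
The bracket is positive if $z=0$. If $z>0$ and $u=\eta v$, it equals
\[
z^{d+1}\big(1-w_A\eta^d-\eta+\eta^{d+1}\big)>z^{d+1}(1-\eta)(1-\eta^d)\ge0 .
\]
So $Q>0$ whenever $x>0$. It follows that all lane latencies, and hence all travelers' costs, agree in the two equilibria.

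\emph{Upper bound.} Let $U$ and $T$ be the total cost and total travel time in the constructed equilibrium. For a given origin, destination and $\gamma$, let $c(x)$ be the least cost at the latencies $t_{e,m}$ for value of time $x$. It is nonnegative and concave. Lemma~\ref{lem:lc}(b) and (A3) give $\mu T\le U$, which is immediate when $\beta$ is constant.

Fix $r>0$ and put $P_e=r\xi b_ez_e^{d+1}$. Since $b_ez_e^{d+1}\le\sum_my_{e,m}t_{e,m}$, we have $\sum_eP_e\le r\xi T$. Minimizing over the load $v>0$ gives
\[
\beta\ell_e(v)+\frac{P_e}{mv}\ \ge\ \beta a_e+(r^d\beta)^{1/(d+1)}w_mb_ez_e^d\ \ge\ \phi_r(\beta)\,t_{e,m}.
\]
Sum along the planner's routes, add the carpool disutilities, and use the capacity constraints. This yields $\OPT+r\xi T\ge\int c(\phi_r(\beta))$, where the integral is over travelers.

By concavity, $c(\phi_r(\beta))\ge c(\beta)\phi_r(\beta)/\beta$. Both $c(\beta)/\beta$ and $\phi_r(\beta)/\beta$ are nonincreasing. Chebyshev's association inequality, for the distribution of $\beta$ reweighted by $\beta/\mu$, gives $\E c(\phi_r(\beta))\ge\E\phi_r\cdot\E c/\mu$. Hence $\OPT\ge U(\E\phi_r-\xi r)/\mu$, which proves part 1.

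\emph{Lower bound.} Take two parallel links with latencies $(Au)^d$ and $1$, unit demand, and $\gamma=0$. If carpools are free in every lane, then everyone uses a fastest lane. Either someone uses the second link, or at least $1/A$ vehicles use the fastest lanes of the first. In both cases every traveler's latency is at least one, so the social cost is at least $\mu$.

Let $\nu=(d+1)^{-1/d}$. Choose $r>0$ and a set $I$, consisting of all travelers with $\beta>r$ and some of those with $\beta=r$, such that $\E[(\beta/r)^{1/(d+1)}\mathbf 1_I]=\nu$. The planner lets the travelers in $I$ carpool on the first link at load $\nu(r/\beta)^{1/(d+1)}/A$, which uses capacity exactly one. Each of them has cost
\[
\frac{\phi_r(\beta)}{d+1}=\phi_r(\beta)-\frac{d}{d+1}\,r\,(\beta/r)^{1/(d+1)}.
\]
The others take the second link at cost $\beta=\phi_r(\beta)$. Since $\xi=d\nu/(d+1)$, the total is $\E\phi_r-\xi r\le\mu/\alpha$.
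\end{proof}

\section{Concluding remarks}
Under (A1) and (A2), travelers on a highway segment cannot gain on average from tolls or additional lane classes once the carpool lane has the right capacity. Within this model, a case for selling access must rest on the value of the revenue, on a capacity split that cannot be adjusted, or on preferences outside (A2). On BPR networks satisfying (A3), tolls on solo drivers do not improve the worst-case guarantee even when revenue is fully valued, although they may help in particular instances. Our results do not cover lotteries, elastic demand or departure-time choice. Natural next questions are whether Theorem~\ref{thm:main} holds with several carpool sizes, and how much weight on revenue is needed before a toll becomes optimal.

\end{document}
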